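# Exact normal tail bounds for Student's $t$-test with non-Gaussian scale mixture errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let the errors in a one-sample problem be scale mixtures of a symmetric cdf $F$, and let $1-\Phi^{(F)}$ be the worst-case tail of their self-normalized sum over all scales and sample sizes. For Gaussian $F$ it is known that $\Phi^{(F)}=\Phi$ beyond $\sqrt3$. We determine, without moment assumptions, all $F$ for which the normal tail is an upper bound beyond some threshold. If $F$ has a finite fourth moment and characteristic function $f$, the criterion is that $1-f(t)\ge e^{-Ct^2}$ for some $C$ and all $t\ge1$. For example, the uniform distribution on $\{\pm1,\pm\sqrt2\}$ qualifies, while that on $\{\pm1,\pm2\}$ does not. When the criterion fails, identically distributed errors already exceed the normal tail on a dense set. One consequence is that, beyond an absolute threshold, the normal tail bound holds with constant one for all independent symmetric unimodal errors.

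## 1. Introduction

Efron [3] observed that Student's test tends to be conservative when the errors are merely symmetric. For Gaussian scale mixtures, Bakirov and Székely [1] and Székely [9] made this exact: the worst-case counterpart of the standard normal cdf $\Phi$ agrees with $\Phi$ from $\sqrt3$ on. In [9] the worst case is defined for scale mixtures of any symmetric cdf $F$, and it is studied for the coin flip and the Gaussian. We ask for which $F$ the agreement with $\Phi$ occurs.

Let $\eta,\eta_1,\eta_2,\ldots$ be independent with a symmetric cdf $F$, not concentrated at zero, and characteristic function $f$. We observe $X_j=\mu+\xi_j$, $1\le j\le n$, where $\xi_j=\sigma_j\eta_j$ and $\sigma_j\ge0$. Random scales independent of the $\eta_j$ are covered by conditioning. Put
$$S=\sum\xi_j,\qquad V=\Big(\sum\xi_j^2\Big)^{1/2},\qquad R=S/V,\qquad \kappa=\sum\xi_j^4/V^4,$$
with $R=0$ and $\kappa=1$ if $V=0$. For $0<x<\sqrt n$, the event $|R|>x$ means that Student's statistic satisfies $|T_n|>x\sqrt{(n-1)/(n-x^2)}$. Given the magnitudes $|\xi_j|$, the variable $R$ is a weighted sum of independent signs [3]. Define
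$$1-\Phi^{(F)}(x)=\sup_n\ \sup_{\sigma_1,\ldots,\sigma_n}P\{R>x\},\qquad x>0.$$
Write $\bar\Phi=1-\Phi$ and $\varphi=\Phi'$, and let $Z$ be standard normal.

The answer involves the truncated moments
$$B(u)=E\min(\eta^2,u^2),\qquad K(u)=E\min(\eta^4,u^4).$$
We say that $F$ satisfies **condition (N)** if there is $c_0>0$ such that, for all $u,t>0$ with $t^2K(u)\ge B(u)$,
$$u^2\big(1-f(t)\big)+t^2K(u)\ \ge\ c_0\,B(u)\log\frac{u^2B(u)}{K(u)}.\tag{N}$$
Rescaling $\eta$ changes neither the condition nor $c_0$. The first term is small when $\eta$ lies close to the lattice $(2\pi/t)\mathbb Z$. The second measures how much the fluctuations of $V$ blur this lattice.

We prove that **$\Phi^{(F)}(x)\ge\Phi(x)$ for all large $x$ if and only if (N) holds.** Section 2 proves necessity. Section 3 proves sufficiency and gives simpler forms of (N). Section 4 shows what remains of the number $\sqrt3$.

Earlier bounds for general symmetric errors carry a factor in front of $\bar\Phi(x)$. It is $3.178\ldots$ in Bentkus and Dzindzalieta [2] and $1+14.11/x$ in Pinelis [8]. For symmetric unimodal errors, He, Tkocz and Wyczesany [6] obtain the factor $1.345\ldots$, with the sum normalized by the unobserved scales instead of $V$. Our factor is one, but we do not compute the threshold. The lattice oscillations behind Section 2 were studied for a three-point distribution by Götze and van Zwet [4].

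Below, $c,C$ are positive absolute constants and $c_F,C_F$ depend only on $F$. Their values may change from line to line.

## 2. Nearly lattice errors: the normal tail is exceeded

We first record a standard smoothed Edgeworth expansion. If $V>0$, the conditional characteristic function of $R$ given the magnitudes satisfies
$$\Big|\prod\cos(s\xi_j/V)-e^{-s^2/2}(1-\kappa s^4/12)\Big|\le C\kappa^{3/2}s^6.$$
For $\kappa s^4\le1$ this follows by expanding the logarithm, and otherwise it is trivial. Fourier inversion gives, for each smooth compactly supported $w$,
$$\int w(y)\big(\bar\Phi(y)-P\{R>y\}\big)dy=\frac{E\kappa}{12}\int w(y)(y^3-3y)\varphi(y)\,dy+O_w(E\kappa^{3/2}).\tag{2.1}$$

**Theorem 2.1.** *If (N) fails, then every open interval in $(0,\infty)$ contains a point $x$ such that $P\{R>x\}>\bar\Phi(x)$ for some $n$ and $\sigma_1=\cdots=\sigma_n=1$.*

*Proof.* Write $B=B(u)$, $K=K(u)$, $\varepsilon^2=K/(u^2B)$ and $\ell=\log(1/\varepsilon)$. There is a sequence of pairs $(u,t)$ along which
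$$1\le t^2K/B=o(\ell),\qquad u^2(1-f(t))/B=o(\ell).\tag{2.2}$$
In particular $\varepsilon\to0$. The symbol $\tilde O$ will suppress fixed powers of $\ell$.

Take $n=\lceil\varepsilon u^2/B\rceil$. Since $B^2\le K$, we have $B/u^2\le\varepsilon^2$. Hence $n\ge1/\varepsilon$ and $nB\sim\varepsilon u^2$. In this proof, form $S,V,R,\kappa$ from the truncated variables
$$\xi_j=\operatorname{sgn}(\eta_j)\min(|\eta_j|,u)/\sqrt{nB}.$$
Truncation changes the sample with probability at most $nK/u^4=O(\varepsilon^3)$. We have $EV^2=1$ and
$$\operatorname{Var}V^2\le\sum E\xi_j^4=K/(nB^2)\sim\varepsilon.$$
Therefore $E\kappa\le4\sum E\xi_j^4+P\{V^2<1/2\}=O(\varepsilon)$.

Put $\lambda=t\sqrt{nB}$ and $\Omega=\lambda(V^2-1)/2$. By (2.2),
$$c\le\lambda^2\varepsilon=o(\ell),\qquad E\Omega^2=o(\ell),\qquad E|e^{i\lambda S}-1|^2\le2n(1-f(t))+O(\varepsilon^3)=\tilde O(\varepsilon).\tag{2.3}$$

Suppose the assertion fails on an open interval, and fix a point $x$ in it. On that interval $\Delta(y):=\bar\Phi(y)-P\{R>y\}\ge-O(\varepsilon^3)$. Apply (2.1) to a fixed nonnegative test function supported in the interval and equal to one near $x$. It follows that the integral of $|\Delta|$ over a fixed neighborhood of $x$ is $O(\varepsilon)$.

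Now let $w(y)=\ell^2w_0(\ell^2(y-x))$, where $w_0$ is a smooth probability density supported in $[-1,1]$, and let $h(y)=w(y)e^{i\lambda y}$. Integration by parts gives $Eh(Z)=\tilde O(1/\lambda)$ and $Eh(Z)-Eh(R)=\int h'\Delta$. Consequently
$$|Eh(R)|=\tilde O(\sqrt\varepsilon).\tag{2.4}$$

We evaluate this expectation in a second way. We have
$$\lambda R=\lambda S-R\Omega+\lambda R(V-1)^2/2,$$
and $E(V-1)^2\le\operatorname{Var}V^2$. Since $R$ is bounded when $w(R)\ne0$, (2.3) yields
$$Eh(R)=E\,w(R)e^{-iR\Omega}+\tilde O(\sqrt\varepsilon).$$
Condition on the magnitudes, which determine $\Omega$. By the Berry–Esseen theorem, the conditional cdf of $R$ is within $C\sqrt\kappa$ of $\Phi$. The function $y\mapsto w(y)e^{-iy\Omega}$ has total variation $O(\ell^2+|\Omega|)$. By Cauchy–Schwarz,
$$Eh(R)=\int w(y)\varphi(y)\gamma(y)\,dy+\tilde O(\sqrt\varepsilon),\qquad\gamma(y):=Ee^{-iy\Omega}.$$

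Here $\gamma=\gamma_1^n$, where $\gamma_1$ is the characteristic function of a centered variable with variance $E\Omega^2/n\to0$. Thus, on bounded intervals, eventually
$$|(\log\gamma)'(y)|\le2|y|E\Omega^2=o(\ell).$$
It follows that $|\gamma(x)|=\varepsilon^{o(1)}$, and that $\gamma(y)/\gamma(x)\to1$ uniformly on the support of $w$. Hence $|Eh(R)|=\varepsilon^{o(1)}$, contradicting (2.4). □

## 3. All other errors: the normal tail is a bound

**Theorem 3.1.** *If (N) holds, there is $x_F<\infty$ such that, for every $n$, all scales, and every $x\ge x_F$,*
$$P\{R>x\}\le\bar\Phi(x)\,e^{-cx^4/n}.$$

The proof uses three lemmas. The first will settle the case in which $\kappa$ is not very small. Its method, tilting followed by the Berry–Esseen theorem, is that of Pinelis [8]. Put
$$p=P\{R>x\mid|\xi_1|,\ldots,|\xi_n|\}/\bar\Phi(x),\qquad g(y)=e^{-y}1\{y>0\}.$$
For $x\ge1$ we have $J:=Eg(xZ)=e^{x^2/2}\bar\Phi(x)\ge c/x$.

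**Lemma 3.1.** *For $x$ above an absolute constant,*
$$p\le1+Cx^{-2}-c\min(1,x^4\kappa),\qquad p\le\exp(Cx^{-2}-cx^4/n).\tag{3.1}$$

*Proof.* We may assume $V>0$ and $x^2\le n$, since otherwise $p=0$. Put $y_j=x|\xi_j|/V$ and
$$D=\sum(y_j^2/2-\log\cosh y_j)\ge c\sum\frac{y_j^4}{1+y_j^2}.$$
Then $D\ge c\min(1,x^4\kappa)$, and $D\ge cx^4/n$ by Jensen's inequality. It suffices to prove $p\le\exp(Cx^{-2}-D/2)$.

Tilt the conditional law of $xR=\sum\pm y_j$ by $e^{xR}$, and denote the new expectation by $E^*$. Then
$$p=e^{-D}E^*g(xR-x^2)/J.$$
If $D>4\log x$, the bound $g\le1$ suffices.

Suppose $D\le4\log x$. The tilted sum has mean $\sum y_j\tanh y_j\le x^2$ and variance $s^2=\sum y_j^2\operatorname{sech}^2y_j\in[x^2-CD,x^2]$. Its third absolute central moments add up to at most
$$2\sum y_j^3\operatorname{sech}^2y_j\le C\sum y_j\min(y_j^2,y_j)\le Cx\sqrt D.$$
Replacing $xR$ by a normal variable with this mean and variance therefore changes $E^*g(xR-x^2)$ by at most $C\sqrt D/x^2$. Comparison of densities on $(0,\infty)$ bounds the normal expectation by $(x/s)J$. So, for large $x$,
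$$p\le e^{-D}\big(1+CD/x^2+C\sqrt D/x\big)\le\exp(Cx^{-2}-D/2).\qquad\square$$

To remove the term $Cx^{-2}$ we must average over the magnitudes. We use a truncation and a tilt familiar from self-normalized moderate deviations; see Jing, Shao and Wang [7]. Let $U_j=\min(|\xi_j|,1)$, and suppose the scales are normalized so that
$$\sum EU_j^2=x^2.\tag{3.2}$$
Write
$$b_j=EU_j^2,\qquad\delta_j=EU_j^4,\qquad\delta=\sum\delta_j,\qquad\varepsilon=\sqrt\delta/x,$$
$$\omega=\sum U_j^2-x^2,\qquad Q=\sum U_j^4,\qquad A=\{\max_j|\xi_j|\le1\}.$$
Then $b_j^2\le\delta_j\le b_j$, $x^4/n\le\delta\le x^2$, and $E\omega^2\le\delta$. The summands of $\omega$ are centered and bounded by one, so
$$Ee^{\lambda\omega}\le\exp(\delta e^{|\lambda|}),\qquad\text{and}\qquad E\omega^2e^{2|\omega|}\le CE(\cosh3\omega-1)\le C\delta\quad\text{if }\delta\le1.\tag{3.3}$$

Let $I=\{j:0<\delta_j\le2\varepsilon^2b_j\}$. The $b_j$ with $j\notin I$ add up to at most $x^2/2$. For $j\in I$ we have $B(1)\min(\sigma_j^2,1)\le b_j\le2\varepsilon^2$. Hence, when $\varepsilon$ is small in terms of $F$,
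$$\sum_{j\in I}b_j\ge x^2/2,\qquad\max_{j\in I}\sigma_j\le C_F\varepsilon.\tag{3.4}$$

For real $t$ put $z=1+it$ and
$$k_t(y)=\cosh(zy)e^{-zy^2/2}1\{|y|\le1\},\qquad\Theta=\prod k_t(\xi_j),\qquad\psi(w)=\tfrac12\big(\sqrt{x^2+w}-x\big)^2.$$
On $A$ we have $xV=(x^2+V^2)/2-\psi(\omega)$. Averaging over the signs gives
$$M(t):=e^{x^2/2}E\big[e^{z(S-xV)};A\big]=e^{-itx^2/2}E\,\Theta e^{z\psi(\omega)}.\tag{3.5}$$
We shall use
$$|k_t(y)|\le1-\tfrac16\sin^2ty,\qquad0\le\psi(w)\le\tfrac12\min(|w|,w^2/x^2).\tag{3.6}$$
The first bound follows from $|\cosh zy|^2=\cosh^2y-\sin^2ty$. Finally, let
$$m=E\prod k_0(\xi_j)\le E[e^{-cQ};A].$$

**Lemma 3.2.** *If $x\ge1$, $\delta\le1/4$ and $|t|\le1/(2\varepsilon)$, then*
$$|M(t)-me^{-x^2t^2/2}|\le C\delta(|t|+x^{-2})|z|^4e^{-x^2t^2/32}.$$

*Proof.* Let $\zeta_j=\xi_j^21\{|\xi_j|\le2\varepsilon\}$. Since $0\le U_j^2-\zeta_j\le U_j^4/(4\varepsilon^2)$, we have $\sum E\zeta_j\ge3x^2/4$. Also $t^2\zeta_j\le1$, and (3.6) gives $|k_t(\xi_j)|\le1-t^2\zeta_j/9$.

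Put $a=(z^2-z)/2=itz/2$, and write $k_t(\xi_j)=1+aU_j^2+r_j(t)$. Then $|r_j|+|r_j'|\le C|z|^4U_j^4$. This follows from Taylor's formula if $|\xi_j|\le1$, and is immediate otherwise. Using $\operatorname{Re}a\le0$ and $b_j^2\le\delta_j$, we obtain
$$|Ek_t(\xi_j)-e^{ab_j}Ek_0(\xi_j)|\le C\delta_j|t||z|^4.$$
Both terms on the left have modulus at most $\exp(-t^2E\zeta_j/9)$. Telescoping the products gives
$$|E\Theta-me^{ax^2}|\le C\delta|t||z|^4e^{-x^2t^2/12}.$$

It remains to account for the factor $e^{z\psi(\omega)}$. By (3.6),
$$E|\Theta(e^{z\psi(\omega)}-1)|\le|z|x^{-2}E\,|\Theta|\omega^2e^{|\omega|/2}.$$
Where $\sum\zeta_j\ge x^2/2$, we have $|\Theta|\le e^{-x^2t^2/18}$. By (3.3), this event contributes at most $C\delta e^{-x^2t^2/18}$ to the last expectation.

The $\zeta_j$ are independent and nonnegative, with $\sum E\zeta_j^2\le\delta$. By the lower-tail Chernoff bound, the complementary event has probability at most $\exp(-x^2/(32\varepsilon^2))$. By Cauchy–Schwarz and (3.3), it contributes at most
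$$C\exp(-x^2/(64\varepsilon^2))\le C\delta e^{-x^2t^2/32}.\qquad\square$$

Condition (N) enters only at higher frequencies.

**Lemma 3.3.** *Assume (N), and let $C_1$ be an absolute constant. If $x$ is large enough in terms of $F$ and $\delta\le C_1x^{-2}$, then*
$$|M(t)|\le C\varepsilon^4\qquad\text{for}\quad\frac1{2\varepsilon}\le|t|\le\frac1{x\varepsilon^2}.$$

*Proof.* The hypothesis gives $\varepsilon\le Cx^{-2}$ and $\delta\le C\varepsilon$. We may take $t>0$. Put $v=t^{-1/2}\in[\sqrt x\,\varepsilon,1]$ and $\ell=\log(1/\varepsilon)$.

*Step 1: one observation.* We claim that
$$\Gamma_j:=E\sin^2t\xi_j+t^2E[\xi_j^4;|\xi_j|\le v]\ge c_Fb_j\ell,\qquad j\in I.\tag{3.7}$$
We may assume $\Gamma_j\le b_j\ell$. Let $B_j,K_j$ be the truncated moments of $\xi_j$ at the level $u=1/(t\sqrt\varepsilon)\le1$. Splitting at $|\xi_j|=v$ gives
$$b_j-B_j\le\varepsilon\Gamma_j+\delta_j/v^2\le(\varepsilon\ell+2/x)b_j\le b_j/2,$$
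$$t^2K_j\le\Gamma_j+t^2u^4\delta_j/v^4\le\Gamma_j+2b_j.$$
Since $tu\ge\sqrt3$, the inequality $\sin^2y\ge y^2-y^4/3$ implies $\Gamma_j\ge t^2B_j-t^4K_j/3$. If $4t^2K_j<B_j$, this would give $\Gamma_j\ge b_j/(10\varepsilon^2)>b_j\ell$. So $4t^2K_j\ge B_j$, and (N) applies to $\xi_j$ at $(u,2t)$. It yields
$$6\Gamma_j+8b_j\ge\frac{c_0b_j}2\log\frac1{2\varepsilon(\ell+2)}.$$
This proves (3.7) for small $\varepsilon$.

*Step 2: the product.* Let $|s|\le t/4$ and $\vartheta=t/2-s\in[t/4,3t/4]$. By symmetry, $|E\Theta e^{is\omega}|=\prod|\beta_j|$, where
$$\beta_j=E\big[e^{\xi_j-\xi_j^2/2}e^{i(t\xi_j-\vartheta\xi_j^2)};|\xi_j|\le1\big].$$
On $\{|\xi_j|\le1\}$, the weight $e^{\xi_j-\xi_j^2/2}$ is at least $e^{-3/2}$ and has integral at most one. Expand $|\beta_j|^2$ using an independent copy $\xi_j'$, and average over both signs. With $d_j=\xi_j^2-\xi_j'^2$, this gives
$$\begin{aligned}1-|\beta_j|^2&\ge e^{-3}E\big[1-\cos t\xi_j\cos t\xi_j'\cos\vartheta d_j;\ |\xi_j|,|\xi_j'|\le1\big]\\&\ge cE\big[\sin^2t\xi_j+\sin^2\vartheta d_j;\ |\xi_j|,|\xi_j'|\le1\big].\end{aligned}$$
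The first sine contributes at least $E\sin^2t\xi_j-2\delta_j$ to the last expectation. For the second, $\sin^2\vartheta d_j\ge ct^2d_j^2$ when $|\xi_j|,|\xi_j'|\le v$.

The coin flip violates (N), as is seen by taking $t=2\pi$ and $u\to\infty$. Thus $\eta^2$ is not constant, and we can choose $r$ so that it is nonconstant on $\{|\eta|\le r\}$. Then $E[(y-\eta^2)^2;|\eta|\le r]\ge c_Fy^2$ for all real $y$. By (3.4), $v/\sigma_j\ge r$ for $j\in I$ and large $x$. Hence
$$E[d_j^2;|\xi_j|,|\xi_j'|\le v]\ge c_FE[\xi_j^4;|\xi_j|\le v].$$
We obtain $1-|\beta_j|^2\ge c_F\Gamma_j-C\delta_j$ for $j\in I$. By (3.4) and (3.7),
$$|E\Theta e^{is\omega}|\le C\varepsilon^{c_Fx^2},\qquad|s|\le t/4.\tag{3.8}$$

*Step 3: the square root.* Fix a smooth function $0\le\chi\le1$, supported in $[-5,5]$ and equal to one on $[-4,4]$. Let $h=\chi e^{z\psi}$. By (3.3) with $\lambda=\pm\log(1/\delta)$, replacing $e^{z\psi}$ by $h$ in (3.5) costs at most
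$$E[e^{|\omega|/2};|\omega|>4]\le C\delta^4.$$
For large $x$, we have $|\psi'|\le1/8$ on $[-5,5]$, and each derivative of $\psi$ is bounded there uniformly in $x$. The transform $\hat h(s)=\int h(w)e^{-isw}dw$ is bounded by $C$. For $|s|\ge t/4$, its phase $t\psi(w)-sw$ has first derivative at least $|s|/2$ in modulus and higher derivatives $O(|s|)$. Five integrations by parts give $|\hat h(s)|\le C|s|^{-5}$ there. Fourier inversion and (3.8) now give, for large $x$,
$$|M(t)|\le C\big(\delta^4+t^{-4}+t\varepsilon^{c_Fx^2}\big)\le C\varepsilon^4.\qquad\square$$

*Proof of Theorem 3.1.* We must bound $Ep$ for large $x$. If $x^4\ge n$, the second inequality in (3.1) suffices. Assume $x^4<n$.

If $\sum P\{\xi_j\ne0\}\le x^2$, then with probability at least $1/2$ there are at most $2x^2$ nonzero errors. On this event $x^4\kappa\ge1$, so (3.1) gives $Ep\le1-c$. In the remaining case we can multiply all scales by a constant to achieve (3.2). Since $\delta\ge x^4/n$, it is enough to prove
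$$Ep\le1-c\min(1,\delta).\tag{3.9}$$

The ratio $\sum\min(\xi_j^2,y)^2/(\sum\min(\xi_j^2,y))^2$ is nondecreasing in $y$, as differentiation shows. Therefore $x^4\kappa\ge Q/4$ when $\omega\le x^2$. Moreover,
$$P\{\omega>x^2\}\le\frac{\delta}{x^4}\le\frac{\min(1,\delta)}{x^2},\qquad E\min(1,Q)\ge1-\prod(1-\delta_j)\ge\tfrac12\min(1,\delta).$$
Thus (3.1) gives $Ep\le1+Cx^{-2}-c\min(1,\delta)$. This proves (3.9) unless $\delta\le C_1x^{-2}$ for an absolute $C_1$, which we now assume. Since $Q\ge1$ outside $A$, the same estimates give
$$E[p;A^c]\le(1-c)P(A^c)+2\delta/x^4.\tag{3.10}$$

On $A$ we use Selberg's majorants (see Vaaler [10]). For $r,L>0$ these are integrable functions $G_r\ge1_{[0,r]}$, jointly continuous in $r$ and the argument, with integral $r+2\pi/L$ and Fourier transform vanishing outside $[-L,L]$. Put $G=\int_0^\infty e^{-r}G_r\,dr$. Then $G\ge g$ and $\int(G-g)=2\pi/L$. Since $e^yG(y)\ge1\{y>0\}$,
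$$P(\{R>x\}\cap A)\le\frac{e^{-x^2/2}}{2\pi}\int_{-L}^L\hat G(t)M(t)\,dt.\tag{3.11}$$

Take $L=1/(x\varepsilon^2)=x/\delta$, so that $|\hat G|\le C$. Lemmas 3.2 and 3.3 give
$$\int_{-L}^L|M(t)-me^{-x^2t^2/2}|\,dt\le C\delta/x^2.$$
The main term satisfies
$$\frac1{2\pi}\int\hat G(t)e^{-x^2t^2/2}dt=EG(xZ)\le J+\frac{C}{Lx}.$$
As $J\ge c/x$, it follows that $E[p;A]\le m+C\delta/x$. Combining this with (3.10) and $m\le E[e^{-cQ};A]$, we get
$$Ep\le1-cE\min(1,Q)+C\delta/x.$$
This implies (3.9) for large $x$. □

When the variance is finite, the central limit theorem gives $\Phi^{(F)}\le\Phi$. The normal bound is then exact, and the criterion simplifies.

**Corollary 1.** *Let $E\eta^2<\infty$. Then $\Phi^{(F)}(x)=\Phi(x)$ for all large $x$ if and only if, for some $c_F>0$,*
$$u^2(1-f(t))+t^2K(u)\ge c_F\log u\qquad\text{for all }u,t\ge1.\tag{3.12}$$
*Otherwise $\Phi^{(F)}<\Phi$ on a dense subset of $(0,\infty)$. Furthermore:*

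(i) *It is sufficient that $1-f(t)\ge e^{-C_Ft^2}$ for some $C_F$ and all $t\ge1$. If $E\eta^4<\infty$, this is also necessary.*

(ii) *For lattice $F$, it is necessary and sufficient that $\liminf_{u\to\infty}K(u)/\log u>0$.*

*Proof.* We show that (3.12) is equivalent to (N). Because $1-f(kt)\le k^2(1-f(t))$, replacing $t$ by a fixed integer multiple costs only a constant factor.

Suppose (3.12) fails. Along a sequence, its left side is $o(\log u)$ and $u\to\infty$. Then $K(u)=o(\log u)$, so $\log(u^2B/K)\sim2\log u$. A fixed multiple of $t$ satisfies $t^2K\ge B$, and (N) fails.

Conversely, take a sequence as in (2.2). From $B/u^2\le\varepsilon^2$ we get $u\to\infty$, and so $\ell=O(\log u)$. From $t^2u^2\ge\varepsilon^{-2}$ we get $(1-f(t))/t^2\to0$, so $t$ stays away from zero. A fixed multiple of $t$ then violates (3.12).

For sufficiency in (i), use the second term of (3.12) if $C_Ft^2\ge\log u$, and the first term otherwise. For necessity, take $\log u=(1+t^2E\eta^4)/c_F$ in (3.12), which gives $1-f(t)\ge u^{-2}$. In (ii), sufficiency is immediate, and necessity follows by choosing $t\ge1$ with $f(t)=1$. □

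By Khinchin's theorem, the symmetric unimodal distributions are the scale mixtures of the uniform distribution on $[-1,1]$. Its characteristic function $\sin t/t$ satisfies (i). This gives the following result for the intermediate model mentioned in [9].

**Corollary 2.** *There is an absolute constant $x_0$ such that, for every $n$ and all independent symmetric unimodal errors, not necessarily identically distributed,*
$$P\Big\{\sum\xi_j>x\Big(\sum\xi_j^2\Big)^{1/2}\Big\}\le1-\Phi(x),\qquad x\ge x_0.$$
*At no such $x$ does a smaller bound hold for all $n$.*

**Remark 1.** Let $\eta$ be uniform on $\{\pm1,\pm\theta\}$, and let $\|\cdot\|$ denote distance to the nearest integer. Then $1-f(t)$ is comparable to $\|t/2\pi\|^2+\|\theta t/2\pi\|^2$. So a threshold exists exactly when $\|q\theta\|\ge e^{-C_\theta q^2}$ for some $C_\theta$ and all integers $q\ge1$. This includes every algebraic irrational $\theta$. It excludes the rationals and some Liouville numbers.

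Heavy tails can overcome even an exact lattice. If $P\{\eta=\pm k\}$ is proportional to $k^{-\alpha}$ for $k\ge1$, with $\alpha>3$, then a threshold exists exactly when $\alpha\le5$.

**Remark 2.** With infinite variance, a smooth density does not suffice. Let $\eta=Z+\zeta$, where $\zeta$ is symmetric and independent of $Z$. Let $|\zeta|=y_k=2^{k^3}$ with probability $p_k=2^{-k^2}$, $k\ge1$, and let $\zeta=0$ otherwise. At $u=ky_k$ and $t=2\pi/y_k$,
$$B\sim p_ky_k^2,\qquad K\sim p_ky_k^4,\qquad1-f(t)=O(y_{k-1}^2/y_k^2).$$
The left side of (N) is asymptotic to $4\pi^2B$, while the logarithm tends to infinity.

## 4. Smooth errors: the threshold $\sqrt3$

Among distributions with a finite fourth moment, none has a smaller threshold than the Gaussian. Smooth ones recover this threshold as the individual scales become negligible. The expansion used below is a version, for unequal scales, of the Edgeworth expansion of Student's statistic (see Hall [5]). Theorem 3.1 makes the conclusion hold on a whole half-line.

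**Theorem 4.1.** *Suppose $E\eta^4<\infty$.*

(i) *We have $\Phi^{(F)}<\Phi$ on a dense subset of $(0,\sqrt3)$.*

(ii) *Suppose also that $\limsup_{t\to\infty}|f(t)|<1$. For every $y>\sqrt3$ there is $\tau>0$ such that $P\{R>x\}<\bar\Phi(x)$ for all $x\ge y$, whenever $\max\sigma_j^2\le\tau\sum\sigma_j^2$.*

*Proof.* Normalize $E\eta^2=1$.

(i) Take all $\sigma_j=1$. Then $n\kappa\to E\eta^4$ almost surely. The bound $n\kappa\le4n^{-1}\sum\eta_j^4+n1\{V^2<n/2\}$ shows that $n\kappa$ is uniformly integrable, since the last event has exponentially small probability. Hence $E\kappa\sim E\eta^4/n$ and $E\kappa^{3/2}=o(1/n)$. Apply (2.1) with $w\ge0$ supported in any subinterval of $(0,\sqrt3)$.

(ii) By Corollary 1(i) and Theorem 3.1, only $y\le x\le x_F$ needs attention. Consider any sequence of such $x$ and of scales with $\max\sigma_j^2/\sum\sigma_j^2\to0$. It suffices to prove the inequality eventually along this sequence.

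Normalize by (3.2). Since $x^2\ge B(1)\sum\min(\sigma_j^2,1)$, we have $\max\sigma_j\to0$. Dominated convergence gives, uniformly over the nonzero scales,
$$b_j\sim\sigma_j^2,\qquad\delta_j\sim\sigma_j^4E\eta^4,\qquad EU_j^6=o(\delta_j).$$
Thus $\delta\to0$, $P(A^c)=o(\delta)$ and $E\omega^4=o(\delta)$.

The hypothesis on $f$ implies $E\sin^2s\eta\ge c_F\min(s^2,1)$. By Cauchy–Schwarz and (3.3)–(3.6), for all $|t|\ge1/(2\varepsilon)$,
$$|M(t)|\le C\exp\Big(-c\sum E\sin^2t\xi_j\Big)\le Ce^{-c_F/\varepsilon^2}.$$
Use (3.11) with $L=\delta^{-2}$. Since $|\hat G(t)-1/z|\le2\pi/L$,
$$P\{R>x\}-\bar\Phi(x)\le\frac{e^{-x^2/2}}{2\pi}\int_{|t|\le1/(2\varepsilon)}\big(M(t)-e^{-x^2t^2/2}\big)\frac{dt}z+o(\delta).\tag{4.1}$$

Fix $t$, and put $a=itz/2$ and $\nu=E\omega^2=\delta-\sum b_j^2$. The expansion
$$k_t(\xi_j)=1+aU_j^2+(a^2/2-z^4/12)U_j^4+O_t(U_j^6)$$
gives $E\Theta=e^{ax^2}(1+a^2\nu/2-z^4\delta/12)+o(\delta)$. Also
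$$e^{z\psi(\omega)}-1=z\omega^2/(8x^2)+O_t(|\omega|^3e^{|\omega|}).$$
The remainder has expectation $o(\delta)$, by Cauchy–Schwarz and (3.3). The factors of $\Theta$ are independent and bounded by one, so $\operatorname{Var}\Theta\le\sum\operatorname{Var}k_t(\xi_j)=O_t(\delta)$. Hence $E\Theta\omega^2=\nu E\Theta+o(\delta)$. Altogether,
$$M(t)=e^{-x^2t^2/2}\Big(1-\frac{z^4\delta}{12}+\frac{\nu z}8(x^{-2}-t^2z)\Big)+o(\delta).$$

Lemma 3.2 and $1-m=O(\delta)$ justify inserting this into (4.1) by dominated convergence. The term containing $\nu$ integrates to zero, and we are left with
$$P\{R>x\}-\bar\Phi(x)\le-\frac{\delta\,\varphi(x)}{12x}\Big(1-\frac3{x^2}\Big)+o(\delta).$$
The right side is eventually negative. □

**Remark 3.** The restriction on the scales in (ii) cannot be dropped. By Theorem 2.1, coin flips exceed the normal tail at arbitrarily large $x$. Each such violation persists under small weak perturbations of $F$, because the set $\{S>xV\}$ is open. Hence the smallest possible $x_F$ is unbounded even among smooth compactly supported densities. For the uniform distribution we have shown that it is finite and at least $\sqrt3$. Whether Corollary 2 holds with $x_0=\sqrt3$ remains open.
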